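\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newtheorem{rk}[lem]{Remark}
\newcommand{\vA}{{\bm A}}\newcommand{\vP}{{\bm P}}\newcommand{\vW}{{\bm W}}
\newcommand{\vM}{{\bm M}}\newcommand{\vI}{{\bm I}}\newcommand{\vG}{{\bm G}}
\newcommand{\va}{{\bm a}}\newcommand{\vc}{{\bm c}}\newcommand{\ve}{{\bm e}}
\newcommand{\vu}{{\bm u}}\newcommand{\vv}{{\bm v}}\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}\newcommand{\vz}{{\bm z}}
\newcommand{\vxi}{{\bm\xi}}\newcommand{\vze}{{\bm\zeta}}\newcommand{\vmu}{{\bm\mu}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\nm}[1]{\|#1\|_\infty}
\newcommand{\var}{\operatorname{sc}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\supp}{\operatorname{supp}}

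\begin{document}

\title{An Explicit Matrix for Stable Sublinear-Time Recovery of\\ Nonnegative Sparse Signals from Nearly $2k$ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
A nonnegative $k$-sparse signal of length $n$ is determined by $2k+1$ moments, but recovery from moments amplifies noise exponentially in $k$. Recovery guarantees based on restricted isometry are stable, but they need order $k\log(n/k)$ measurements, and the known explicit matrices need more. We give a closed-form matrix, independent of $k$, whose first $\lceil(1+\eta)(2k+1)\rceil$ rows recover every nonnegative $k$-sparse signal by nonnegative least squares. Its entries have $O(\eta^{-2}\log^4n)$ bits, and recovery loses only $O(\eta^{-2}\log^4n)$ bits of accuracy. The number of rows is optimal up to the factor $1+\eta$. A deterministic pursuit algorithm attains the same error bound in time polynomial in $k$, $\log n$ and $1/\eta$, and the Newton-direction ReLU iteration converges linearly for every regularization parameter. The matrix comes from the recursion for the moment curve, with most of Pascal's triangle reduced modulo two.

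\section{Introduction}

We consider the recovery of a nonnegative signal $\vx\in\bR^n$ with at most $k$ nonzero entries from
\begin{equation}\label{model}
\vy=\vA\vx+\ve,
\end{equation}
where $\vA\in\bR^{m\times n}$ and $\ve$ is noise. If $\vz\ge\bm0$ is any candidate, then $\vz-\vx$ has at most $k$ negative entries. Normalize $\vA$ so that its entries lie in $[-1,1]$. Stable recovery by nonnegative least squares (NNLS) then amounts to the inequality
\begin{equation}\label{goal}
\|\vv\|_1\le\kappa\,\nm{\vA\vv}\quad\text{for all $\vv$ with at most $k$ negative entries.}
\end{equation}
We call $\kappa$ the \emph{noise amplification}. Its logarithm counts the bits of accuracy lost in recovery. Other $\ell_p$-norms would change this count by only $O(\log n)$.

Bian, Sun, Zhao, Zhou and Meng \cite{BSZZM}, building on \cite{MZ}, exploit nonnegativity by combining a regularized Newton direction with the rectified linear unit (ReLU), hard thresholding and an NNLS step. Their theorems assume $\delta_{3k}+\sigma_1^2-\sigma_m^2<(\sqrt5-1)/2$ or a slightly stronger bound, where $\delta_{3k}$ is a restricted isometry constant and $\sigma_1,\sigma_m$ are the extreme singular values of $\vA$. This forces $m\ge ck\log(n/k)$ \cite[Chapter~10]{FR}, just as for signals of arbitrary sign. The same order appears in the results on nonnegative recovery with Gaussian and Bernoulli matrices \cite{DT09,KJ}.

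In exact arithmetic, nonnegativity is worth much more. Vandermonde and low-pass Fourier matrices with only $2k+1$ rows satisfy (\ref{goal}) for some finite $\kappa$, because cyclic polytopes are neighborly \cite{DT05,Fu}; see also \cite{FK,ZJ}. However, $\kappa$ is exponential in $k$. For low-pass measurements, Morgenshtern and Cand\`es \cite{MC} showed that a cluster of $r$ sources amplifies noise like $(n/m)^{2r-1}$ or worse, whatever the decoder. In an equivalent problem on embeddings for retrieval, Bangachev, Bresler, Kogan and Polyanskiy \cite{BBKP} obtain $\kappa=n^{O(k)}$ with $2k+1$ rows, and polynomial $\kappa$ with a random matrix having $O(k^2)$ rows.

Explicit matrices with good stability have many more rows than $2k$. The known explicit matrices with restricted isometry need nearly $k^2$ rows \cite{DeV,BDFKK}. Constructions from extractors and expanders need $k\,2^{(\log\log n)^{O(1)}}$ rows \cite{In,BGIKS}.

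We show that the measurement count of the moment curve can be kept, explicitly, at the price of polylogarithmically many bits. Our contributions are as follows.
\begin{itemize}
\item For $0<\eta\le1$ we define a matrix by a short recursion. If $m\ge(1+\eta)(2k+1)$, its first $m$ rows satisfy (\ref{goal}) with
\[
\log\kappa=O(\eta^{-2}\log^3n\,\log m);
\]
see Theorems~\ref{main} and~\ref{recovery}. No matrix with $m\le2k$ and $m<n$ satisfies (\ref{goal}).
\item We give a deterministic decoder whose running time is polynomial in $m$, $\log n$ and $1/\eta$ (Theorem~\ref{time}). It inspects only polynomially many columns.
\item For this matrix, the iteration of \cite{BSZZM} with its hard thresholding omitted converges linearly, with no restricted isometry or spectral condition (Theorem~\ref{newton}).
\item Every set of at most $m/(1+\eta)$ columns has quasi-polynomial condition number, and the columns define an explicit $k$-neighborly lattice polytope with coordinates of polylogarithmic length (Corollary~\ref{geometry}).
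\end{itemize}
We know of no earlier explicit family with $O(k)$ rows and polylogarithmic $\log\kappa$ for all $k$ and $n$, even if decoding time is ignored.

The idea is the following. The moments of a measure on a Cantor set are computed from the moments of its two halves. One half is translated by Pascal's matrix, the two are added, and the $i$th moment is multiplied by $\theta^i$, where $\theta$ is the contraction ratio. Both the translation and the scaling are exponentially ill-conditioned. We keep them only for the first $O(\eta^{-1}\log n)$ moments, where polynomials are needed to exploit nonnegativity. Beyond these, we reduce Pascal's matrix modulo two and let the exponent of $\theta$ grow logarithmically in $i$.

The nonsingularity of the relevant minors of Pascal's matrix modulo a prime is classical. It underlies Faure's digital sequences \cite{Fa} and universally decodable matrices \cite{GV}, and we need a quantitative version over the reals. The recursion also resembles Plotkin's construction of binary codes \cite{Pl}. The polynomial that matches a sign pattern is the usual one from the theory of cyclic polytopes.

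Section~2 defines the matrix and the algorithms, and Section~3 analyzes them. Section~4 compares the result with lower bounds and earlier constructions. Section~5 concludes.

\section{Preliminaries and Algorithms}

This section fixes the parameters, constructs the matrix and describes the decoders.

\subsection{Notation and basic inequalities}

All indices start at $0$. For a vector $\vu$, we write $\vu_{<a}$ for the vector that keeps the entries with index less than $a$ and is zero elsewhere, and $\vu_{\ge a}:=\vu-\vu_{<a}$. The number of sign changes of $\vv$, after its zero entries are deleted, is $\var(\vv)$. A vector with at most $k$ negative entries has $\var(\vv)\le2k$. The ReLU function $\Psi$ replaces negative entries by zero, and $\mathcal H_k$ keeps $k$ entries of largest magnitude.

Fix $n\ge2$, $1\le m\le n$ and $0<\eta\le1$. Put
\begin{equation}\label{param}
h:=\lceil\log_2n\rceil,\quad T:=\lceil4h/\eta\rceil,\quad L:=2^T,\quad \beta:=L^{-15},\quad\theta:=L^{-40}.
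\end{equation}
Then $L\ge16$, $m\le L$, $T\le5h/\eta$, and
\begin{equation}\label{growth}
(1+1/T)^{2h}\le e^{\eta/2}\le1+\eta.
\end{equation}

We divide the row indices into \emph{levels}. Let $\ell_0:=0$ and $\ell_{r+1}:=\ell_r+1+\lfloor\ell_r/T\rfloor$. If $\ell_r\le i<\ell_{r+1}$, then the level of $i$ is $w(i):=r$, and $i^*:=\ell_{r+1}-1$ is the last index of that level. Let
\[
J:=w(m-1)+1,\qquad \kappa:=\theta^{-hJ}.
\]
In Sections~2 and~3, $\kappa$ denotes this number.

\begin{lem}\label{levels}
We have $w(i)=i$ for $i<T$, and $i\le i^*\le i+\lfloor i/T\rfloor$ for all $i$. Moreover,
\[
\kappa\le(2m)^{1000\,h^3/\eta^2}.
\]
\end{lem}

\begin{proof}
The first two claims follow from the definition, since $\ell_r=r$ for $r\le T$. Next, $\ell_{r+1}\ge(1+1/T)\ell_r$, so $\ell_r\ge T\,2^{(r-T)/T}$ for $r\ge T$. If $J-1\ge T$, then $m>\ell_{J-1}$ gives $J-1\le T\log_2(2m/T)$. Otherwise $J\le T$. In both cases $J\le T\log_2(2m)$. Hence $\kappa=2^{40ThJ}\le(2m)^{40hT^2}$, and $T\le5h/\eta$ completes the proof.
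\end{proof}

We use one external result, and only for the running time.

\begin{lem}[See {\cite[Theorem~6.4.9]{GLS}}]\label{ellipsoid}
Let $\Pi\subset\bR^m$ be a nonempty polytope defined by rational inequalities, each of encoding length at most $\varphi$. Suppose an oracle, given a rational point, either confirms that it lies in $\Pi$ or returns a violated defining inequality. There is a deterministic algorithm which, given $m$, $\varphi$, a rational vector $\vy$ and this oracle, maximizes $\langle\vy,\cdot\rangle$ over $\Pi$. Its running time and number of oracle calls are polynomial in $m$, $\varphi$ and the encoding length of $\vy$.
\end{lem}

\subsection{The measurement matrix}

Let $\chi(i,j)\in\{0,1\}$ be the remainder of $\binom ij$ modulo $2$, regarded as a real number. It satisfies
\begin{equation}\label{lucas}
\chi(2i,2j)=\chi(2i+1,2j)=\chi(2i+1,2j+1)=\chi(i,j),\qquad\chi(2i,2j+1)=0.
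\end{equation}

\begin{defn}\label{matrix}
Let $\vW,\vP\in\bR^{m\times m}$ be given by
\[
\vW:=\operatorname{diag}\big(\theta^{w(i)}\big)_{0\le i<m},\qquad
P_{u+Ti,\;u'+Tj}:=\binom{u}{u'}\chi(i,j)\quad(0\le u,u'<T).
\]
Define $\vA_d\in\bR^{m\times2^d}$ by
\begin{equation}\label{rec}
\vA_0:=(1,0,\dots,0)^\top,\qquad\vA_{d}:=\vW\,\big[\,\vA_{d-1}\ \ \ \vP\vA_{d-1}\,\big].
\end{equation}
The measurement matrix $\vA$ consists of the first $n$ columns $\va_0,\dots,\va_{n-1}$ of $\vA_h$.
\end{defn}

If $j$ has binary digits $j_1\cdots j_h$, most significant first, then
\[
\va_j=\vW\vP^{j_1}\,\vW\vP^{j_2}\cdots\vW\vP^{j_h}\vA_0.
\]
Thus a column can be computed with $O(hm^2)$ arithmetic operations. Since $\vW$ and $\vP$ are lower triangular, increasing $m$ only appends rows to $\vA$. One sequence of measurements therefore serves every sparsity level.

\begin{lem}\label{basic}
The following statements hold.
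\begin{itemize}
\item[\rm(a)] Every row sum and every column sum of $\vP$ is at most $L^2$.
\item[\rm(b)] Row $0$ of $\vA_d$ consists of ones, and all other entries lie in $[0,\theta L^2]$. The matrix $\kappa\vA$ is integral.
\item[\rm(c)] For each $d$ there are nodes $0\le t_0<\dots<t_{2^d-1}<2\theta$ such that, for $i<\min\{T,m\}$, the $(i,j)$ entries of $\vA_d$ and $\vP\vA_d$ are $t_j^i$ and $(1+t_j)^i$, respectively. Here $0^0=1$.
\end{itemize}
\end{lem}

\begin{proof}
The entries of $\vP$ lie in $[0,L]$ and $m\le L$, which gives (a). The bounds in (b) follow from (a) by induction, because $w(0)=0$, $w(i)\ge1$ for $i\ge1$, and $\theta L^2\le1$. Integrality holds because $\theta^{-J}\vW$ and $\vP$ are integral.

For (c), start with the node $0$. The first $T$ rows of $\vP$ are those of Pascal's matrix, so the binomial theorem gives the claim for $\vP\vA_d$ from that for $\vA_d$. Since $w(i)=i$ for $i<T$, the nodes of $\vA_{d+1}$ are the numbers $\theta t_j$, followed by the numbers $\theta(1+t_j)$.
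\end{proof}

\subsection{Algorithms}

The simplest decoder is NNLS, which minimizes $\|\vy-\vA\vz\|_2$ over $\vz\ge\bm0$. One can also use the iteration
\begin{equation}\label{iter}
\vx^{(p+1)}=\Psi\Big(\vx^{(p)}+\lambda(\vA^\top\vA+\varepsilon\vI)^{-1}\vA^\top(\vy-\vA\vx^{(p)})\Big),
\end{equation}
which is the NDRT scheme of \cite{BSZZM} without $\mathcal H_k$. Both decoders work with all $n$ columns.

To avoid this, we locate the support of $\Psi(\vA^\top\vmu)$ without forming that vector. View $0,\dots,2^h-1$ as the leaves of a binary tree. Given $\vmu\ne\bm0$, label the root by $\vmu$. If a node has label $\vmu'$, label its left and right children by $\vW\vmu'$ and $\vP^\top\vW\vmu'$. All labels are nonzero, since $\vW$ and $\vP$ are invertible. By (\ref{rec}), the entries of $\vA_h^\top\vmu$ below a node of depth $d$ with label $\vmu'$ form the vector $\vA_{h-d}^\top\vmu'$. The \emph{order} of a label, and of its node, is
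\[
\ord(\vmu'):=\min\{i:\ |\mu'_i|\ge\beta\nm{\vmu'}\}.
\]
It plays the role of the number of roots of a polynomial near the corresponding piece of the Cantor set.

\begin{algorithm}[ht]\caption{Sign Search}\label{search}
\begin{itemize}
\item Input: a nonzero rational vector $\vmu\in\bR^m$.
\item Initialization: a list containing only the root, with label $\vmu$.
\item Iteration: for $d=0,\dots,h-1$, replace each listed node of depth $d$ and positive order by its two children.
\item Output: the listed nodes, each with the sign of entry $0$ of its label.
\end{itemize}
\end{algorithm}

\begin{algorithm}[ht]\caption{Tree Pursuit}\label{pursuit}
\begin{itemize}
\item Input: a rational measurement vector $\vy\in\bR^m$, and $n$, $\eta$.
\item Selection: use Lemma~\ref{ellipsoid} to maximize $\langle\vy,\vmu\rangle$ over
\[
\Pi:=\{\vmu:\ \|\vmu\|_1\le1,\ \ \langle\va_j,\vmu\rangle\le0\text{ for all }j<n\}.
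\]
Find violated column inequalities by Algorithm~\ref{search}, one per oracle call. Let $F$ be the set of column indices so returned.
\item Pursuit: compute a minimizer $\vx^*$ of $\nm{\vy-\vA\vz}$ subject to $\vz\ge\bm0$ and $\supp(\vz)\subseteq F$.
\item Output: the list of nonzero entries of $\vx^*$.
\end{itemize}
\end{algorithm}

\section{Analysis of Algorithms}

We first show that the map $(\vxi,\vze)\mapsto\vxi+\vP\vze$ stores $a$ leading entries of $\vxi$ and $b$ leading entries of $\vze$ in exactly $a+b$ leading entries, and does so stably. For integers $a,b\ge0$ with $1\le a+b\le m$, take the first $a$ columns of $\vI$ and the first $b$ columns of $\vP$, and keep the first $a+b$ rows. Call the resulting square matrix $\vM_{a,b}$.

\begin{lem}\label{merge}
The matrix $\vM_{a,b}$ is invertible, and $\|\vM_{a,b}^{-1}\|_{\infty\to\infty}\le L^{10}$.
\end{lem}

\begin{proof}
\emph{Step 1.} Let $g(i)=\sum_{j<q}\chi(i,j)c_j$, and suppose that $|g|\le1$ on a set $I$ of $q\ge1$ consecutive nonnegative integers. We claim that
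\begin{equation}\label{binary}
|c_j|\le3^{\lceil\log_2q\rceil}\quad\text{for all }j<q.
\end{equation}
For $q=1$ we have $g\equiv c_0$. Let $q\ge2$, argue by induction, and put $K:=3^{\lceil\log_2q\rceil-1}$. Define
\[
g_0(i):=\sum_{j<\lceil q/2\rceil}\chi(i,j)c_{2j},\qquad g_1(i):=\sum_{j<\lfloor q/2\rfloor}\chi(i,j)c_{2j+1}.
\]
By (\ref{lucas}), $g(2i)=g_0(i)$ and $g(2i+1)=g_0(i)+g_1(i)$. Let $I_0:=\{i:2i\in I\}$ and $I_1:=\{i:2i+1\in I\}$.

If $q$ is even, both sets are intervals of $q/2$ integers. The coefficients of $g_0$ and of $g_0+g_1$ are then bounded by $K$, so those of $g_1$ are bounded by $2K$.

If $q$ is odd, one interval has $(q+1)/2$ elements and contains the other, which has $(q-1)/2$. On the smaller interval $|g_1|\le2$, so the coefficients of $g_1$ are bounded by $2K$. The larger interval bounds the coefficients of $g_0$ or of $g_0+g_1$ by $K$. Hence those of $g_0$ are bounded by $3K$.

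This proves (\ref{binary}). For $q\le L$, its right side is at most $3^T\le L^2$.

\emph{Step 2.} Let $b\ge1$, $\vze=\vze_{<b}$, and $|(\vP\vze)_i|\le1$ for $a\le i<a+b$. We claim that $\nm\vze\le L^7$. Write $b=Ts+r$ with $0\le r<T$, set $\zeta_j=0$ for all $j\ge b$, and define polynomials
\[
f_j(u):=\sum_{u'<T}\binom u{u'}\zeta_{u'+Tj},\qquad 0\le j\le s.
\]
Then $f_s$ has degree less than $r$, with $f_s=0$ if $r=0$, and
\[
(\vP\vze)_{u+Ti}=\sum_{j\le s}\chi(i,j)f_j(u).
\]
For each $u\in\{0,\dots,T-1\}$, the integers $i$ with $a\le u+Ti<a+b$ form an interval. It has $s+1$ elements for $r$ values $u_0<\dots<u_{r-1}$ of $u$, and $s$ elements for the others. Step~1 gives $|f_s(u_l)|\le L^2$ for each $l$.

Suppose $r\ge1$, and apply Lagrange interpolation at another point $u\in\{0,\dots,T-1\}$. The $\nu$th largest distance from $u$ to a point of this set is at most $T-\nu$. Therefore
\[
\sum_{l<r}\prod_{l'\ne l}\frac{|u-u_{l'}|}{|u_l-u_{l'}|}
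\le\sum_{l<r}\frac{(T-1)!/(T-r)!}{l!\,(r-1-l)!}
=\binom{T-1}{r-1}2^{r-1}\le L^2.
\]
So, for every $r$, we have $|f_s|\le L^4$ on $\{0,\dots,T-1\}$.

For each $u$, the sum $\sum_{j<s}\chi(i,j)f_j(u)$ is now bounded by $2L^4$ at $s$ consecutive values of $i$. Step~1 gives $|f_j(u)|\le2L^6$ for $j<s$. Finally, $\zeta_{u'+Tj}$ is the $u'$th forward difference of $f_j$ at $0$. Its absolute value is at most $2^{T-1}\cdot2L^6=L^7$.

\emph{Step 3.} Let $\vxi=\vxi_{<a}$, $\vze=\vze_{<b}$ and $\nm{(\vxi+\vP\vze)_{<a+b}}\le1$. The rows $a,\dots,a+b-1$ do not involve $\vxi$, so $\nm\vze\le L^7$ by Step~2, or trivially if $b=0$. Lemma~\ref{basic}(a) then gives $\nm\vxi\le1+L^9\le L^{10}$.
\end{proof}

We now prove the main inequality. It holds for all vectors with few sign changes.

\begin{thm}\label{main}
Let $\vA$ be the matrix of Definition~\ref{matrix}. Every $\vv\in\bR^n$ with $(1+\eta)(\var(\vv)+1)\le m$ satisfies
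\[
\|\vv\|_1\le\kappa\,\nm{\vA\vv},\qquad\text{where }\kappa\le(2m)^{1000\,h^3/\eta^2}.
\]
\end{thm}

\begin{proof}
We prove the following statement by induction on $d=0,\dots,h$. Let $\vv\in\bR^{2^d}$ and $s:=\var(\vv)$, with $(1+\eta)(s+1)\le m$. Then there is an integer $a\ge1$ such that
\begin{align}
&a\le(s+1)(1+1/T)^{2d},\quad\text{and }a=s+1\text{ if }s<T,\label{I1}\\
&\nm{(\vA_d\vv)_{\ge a}}\le\beta\,\nm{\vA_d\vv},\label{I2}\\
&\nm{\vA_d\vv}\ge\theta^{dJ}\|\vv\|_1.\label{I3}
\end{align}
The theorem is (\ref{I3}) for $d=h$, after padding $\vv$ with zeros. For $d=0$, take $a=1$.

Let $d\ge1$. Split $\vv$ into halves $\vv^0,\vv^1$, with $s_0,s_1$ sign changes. Then $s_0+s_1\le s\le s_0+s_1+1$. Let $a_0,a_1$ be the integers given by the induction hypothesis, and put
\[
\vxi:=\vA_{d-1}\vv^0,\quad\vze:=\vA_{d-1}\vv^1,\quad\vu:=\vxi+\vP\vze,\quad N:=\max\{\nm\vxi,\nm\vze\}.
\]
Thus $\vA_d\vv=\vW\vu$. Define
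\[
a':=\begin{cases}a_0-1,&\text{if }s<T\text{ and }s=s_0+s_1,\\ a_0,&\text{otherwise,}\end{cases}
\qquad q:=a'+a_1.
\]
If $s<T$, then $a_0=s_0+1$ and $a_1=s_1+1$, so $q=s+1$ in either case. If $s\ge T$, then
\begin{equation}\label{qbound}
q\le(s+2)(1+1/T)^{2d-2}\le(s+1)(1+1/T)^{2d-1}.
\end{equation}
In particular, $1\le q\le m$ by (\ref{growth}). Put
\[
R:=\nm{\vu_{<q}},\qquad E:=L^2R+\beta N.
\]

\emph{Step 1: the tails are small.} We claim that
\begin{equation}\label{tails}
\nm{\vxi_{\ge a'}}\le E,\qquad\nm{\vze_{\ge a_1}}\le E.
\end{equation}
By (\ref{I2}) for the two halves, it only remains to bound $|\xi_{s_0}|$ when $s<T$ and $s=s_0+s_1$.

Let $t_j$ be the nodes of $\vA_{d-1}$. Attach the nodes $t_j$ to the entries of $\vv^0$ and the nodes $1+t_j$ to those of $\vv^1$, and call the combined increasing sequence $(\tau_j)$. By Lemma~\ref{basic}(c),
\[
u_i=\sum_jv_j\tau_j^i,\qquad \xi_i=\sum_{j<2^{d-1}}v_j\tau_j^i\qquad(0\le i\le s).
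\]
For each sign change of $\vv$, choose a root strictly between the two nodes involved. Since $s=s_0+s_1$, exactly $s_0$ roots lie in $[0,2\theta]$ and the other $s_1$ lie in $[1,1+2\theta]$. Let $Q_0$ and $Q_1$ be the monic polynomials with these two sets of roots, and let $Q:=Q_0Q_1$.

The nonzero numbers $v_jQ(\tau_j)$ all have the same sign. The coefficient vector of $Q$ has $\ell_1$-norm at most $(2+2\theta)^{T-1}\le L$. On $[0,2\theta]$ we have $|Q_1|\ge(1-2\theta)^T\ge1/2$. Hence
\[
\frac12\Big|\sum_{j<2^{d-1}}v_jQ_0(\tau_j)\Big|\le\sum_j|v_jQ(\tau_j)|=\Big|\sum_jv_jQ(\tau_j)\Big|\le LR.
\]
The non-leading coefficients of $Q_0$ have $\ell_1$-norm at most $(1+2\theta)^T-1\le\beta$. So the sum on the left differs from $\xi_{s_0}$ by at most $\beta N$. Thus $|\xi_{s_0}|\le2LR+\beta N\le E$, which proves (\ref{tails}).

\emph{Step 2: the first $q$ entries of $\vu$ control both halves.} Apply Lemma~\ref{merge} to $\vxi_{<a'}$ and $\vze_{<a_1}$. Using (\ref{tails}), Lemma~\ref{basic}(a) and $R\le E$, we get
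\[
N\le E+L^{10}\big(R+(1+L^2)E\big)\le L^{13}E=L^{15}R+L^{-2}N.
\]
Consequently,
\begin{equation}\label{control}
N\le L^{16}R,\qquad\nm\vu\le(1+L^2)N\le L^{19}R.
\end{equation}

\emph{Step 3: the weights restore the hypothesis.} Put $r:=w(q-1)$ and $a:=(q-1)^*+1$. By Lemma~\ref{levels}, $q\le a\le q+\lfloor(q-1)/T\rfloor$. If $s<T$, this gives $a=q=s+1$. Otherwise $a\le q(1+1/T)$, and (\ref{qbound}) applies. So (\ref{I1}) holds.

Indices below $q$ have level at most $r$, and indices from $a$ on have level at least $r+1$. By (\ref{control}),
\[
\nm{\vW\vu}\ge\theta^rR,\qquad\nm{(\vW\vu)_{\ge a}}\le\theta^{r+1}L^{19}R\le\beta\,\theta^rR.
\]
This gives (\ref{I2}). Finally, since $r\le J-1$,
\[
\nm{\vW\vu}\ge\theta^{J-1}L^{-16}N\ge2\theta^JN\ge\theta^J(\nm\vxi+\nm\vze)\ge\theta^{dJ}\|\vv\|_1.
\]
This is (\ref{I3}), and the induction is complete.
\end{proof}

\begin{rk}
Each part of the construction has its own role. A half on which $\vv$ is positive has no sign change, yet it needs one row. Without the polynomial rows, this extra row could be charged at each of the $h$ ancestors of each negative entry, for a total of order $k\log n$. Step~1 removes the charge when $s<T$. When $s\ge T$, the charge is only a fraction $1/T$ of the rows in use, and Lemma~\ref{merge} suffices.
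\end{rk}

The recovery guarantee follows at once, also for signals that are only approximately sparse.

\begin{thm}\label{recovery}
Let $(1+\eta)(2k+1)\le m\le n$, and let $\vy=\vA\vx+\ve$ with $\vx\ge\bm0$. Suppose that $\vx^*$ minimizes either $\|\vy-\vA\vz\|_2$ or $\nm{\vy-\vA\vz}$ over $\vz\ge\bm0$. Then
\begin{equation}\label{error}
\|\vx^*-\vx\|_1\le2\kappa\,\big(\|\ve\|_2+\|\vx-\mathcal H_k(\vx)\|_1\big).
\end{equation}
In particular, $\vx^*=\vx$ if $\vx$ is $k$-sparse and $\ve=\bm0$.
\end{thm}

\begin{proof}
Put $\rho:=\|\vx-\mathcal H_k(\vx)\|_1$ and $\vv:=\vx^*-\mathcal H_k(\vx)$. Since $\vx$ is feasible, $\nm{\vy-\vA\vx^*}\le\|\ve\|_2$ for either norm. The entries of $\vA$ lie in $[0,1]$, so $\nm{\vA\vv}\le2\|\ve\|_2+\rho$. The vector $\vv$ has at most $k$ negative entries, so $\var(\vv)\le2k$. Theorem~\ref{main} gives
\[
\|\vx^*-\vx\|_1\le\|\vv\|_1+\rho\le\kappa(2\|\ve\|_2+\rho)+\rho,
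\]
and (\ref{error}) follows because $\kappa\ge1$.
\end{proof}

We turn to the running time. A polynomial of degree less than $m$ has fewer than $m$ roots. The next lemma is the substitute for this fact. It uses the transpose of Lemma~\ref{merge}.

\begin{lem}\label{orders}
Let $\vmu\ne\bm0$.
\begin{itemize}
\item[\rm(a)] If $\ord(\vmu)=0$, then for every $d$ all entries of $\vA_d^\top\vmu$ have the sign of $\mu_0$.
\item[\rm(b)] $\ord(\vW\vmu)+\ord(\vP^\top\vW\vmu)\le(1+1/T)\ord(\vmu)$.
\end{itemize}
\end{lem}

\begin{proof}
By Lemma~\ref{basic}(b), each entry of $\vA_d^\top\vmu$ differs from $\mu_0$ by at most $m\theta L^2\nm\vmu<\beta\nm\vmu$. This proves (a).

For (b), put $o:=\ord(\vmu)$, $q:=\min\{o^*+1,m\}$ and $\vc:=\vW\vmu$. Entry $o$ shows that $\nm\vc\ge\theta^{w(o)}\beta\nm\vmu$. Since $\theta\le\beta^2$,
\begin{equation}\label{ctail}
\nm{\vc_{\ge q}}\le\theta^{w(o)+1}\nm\vmu\le\beta\nm\vc.
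\end{equation}
Let $\vc'\in\bR^q$ consist of the first $q$ entries of $\vc$. Then $\nm{\vc'}=\nm\vc$.

Suppose that $\ord(\vc)+\ord(\vP^\top\vc)\ge q$. Choose $a\le\ord(\vc)$ and $b\le\ord(\vP^\top\vc)$ with $a,b\ge0$ and $a+b=q$. The entries of $\vM_{a,b}^\top\vc'$ are $c_i$ for $i<a$ and $(\vP^\top\vc_{<q})_i$ for $i<b$. By the definition of the order, (\ref{ctail}) and Lemma~\ref{basic}(a), each has absolute value at most $2L^2\beta\nm\vc$. The $\ell_1$ operator norm of $(\vM_{a,b}^\top)^{-1}$ equals $\|\vM_{a,b}^{-1}\|_{\infty\to\infty}$. Hence
\[
\nm\vc\le\|\vc'\|_1\le L^{10}\cdot q\cdot2L^2\beta\nm\vc\le2L^{-2}\nm\vc,
\]
which is impossible. So the sum of the two orders is at most $q-1\le o^*\le(1+1/T)o$.
\end{proof}

\begin{thm}\label{time}
Algorithm~\ref{pursuit} returns a minimizer of $\nm{\vy-\vA\vz}$ over all $\vz\ge\bm0$ in $\bR^n$. It is deterministic, and its number of bit operations is polynomial in $m$, $\log n$, $1/\eta$ and the encoding length of $\vy$. Under the assumptions of Theorem~\ref{recovery}, its output satisfies {\rm(\ref{error})}.
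\end{thm}

\begin{proof}
The root has order less than $m$. By Lemma~\ref{orders}(b) and (\ref{growth}), the orders at any one depth sum to at most $2m$. Algorithm~\ref{search} therefore expands at most $2mh$ nodes. Each expansion takes $O(m^2)$ arithmetic operations, on numbers whose length is polynomial in $\log\kappa$ and the length of the input.

The leaf sets of the listed nodes partition $\{0,\dots,2^h-1\}$ into intervals. A listed node is either a leaf or has order $0$. By Lemma~\ref{orders}(a), the reported sign is the sign of $\vA_h^\top\vmu$ on the whole interval. We can thus find an index $j<n$ with $\langle\va_j,\vmu\rangle>0$, or certify that there is none.

The constraint $\|\vmu\|_1\le1$ is a system of inequalities with coefficients $\pm1$ and is checked directly, as is the query $\vmu=\bm0$. So $\Pi$ has a polynomial-time oracle. By Lemma~\ref{basic}(b) we may take $\varphi=O(m\log\kappa)$. Lemmas~\ref{levels} and~\ref{ellipsoid} show that the selection step takes polynomial time and that $|F|$ is polynomial. The pursuit step is then a linear program of polynomial size.

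Let $\Pi_F\supseteq\Pi$ be defined like $\Pi$, but with only the columns in $F$. Every oracle answer given during the run is also a valid answer for $\Pi_F$. The algorithm of Lemma~\ref{ellipsoid} is deterministic, so its output also maximizes $\langle\vy,\cdot\rangle$ over $\Pi_F$. By linear programming duality,
\[
\min_{\vz\ge\bm0,\ \supp(\vz)\subseteq F}\nm{\vy-\vA\vz}
=\max_{\vmu\in\Pi_F}\langle\vy,\vmu\rangle
=\max_{\vmu\in\Pi}\langle\vy,\vmu\rangle
=\min_{\vz\ge\bm0}\nm{\vy-\vA\vz}.
\]
Thus $\vx^*$ is a global minimizer, and Theorem~\ref{recovery} applies.
\end{proof}

Theorem~\ref{main} also gives an estimate of the type proved in \cite{BSZZM}, at a number of rows for which their hypothesis fails once $n/k$ is large.

\begin{thm}\label{newton}
Let $(1+\eta)(2k+1)\le m\le n$, and let $\vy=\vA\vx+\ve$ with $\vx$ nonnegative and $k$-sparse. Let $\sigma_1$ be the largest singular value of $\vA$. For every $\varepsilon>0$, $0<\lambda<2$ and $\vx^{(0)}\ge\bm0$, the iterates {\rm(\ref{iter})} satisfy
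\[
\|\vx^{(p)}-\vx\|_2\le\alpha^p\|\vx^{(0)}-\vx\|_2+\frac{\lambda\,\|\ve\|_2}{2\sqrt\varepsilon\,(1-\alpha)},
\qquad
\alpha:=\Big(1-\frac{\lambda(2-\lambda)}{\kappa^2(\sigma_1^2+\varepsilon)}\Big)^{1/2}<1.
\]
\end{thm}

\begin{proof}
Let $\vG:=(\vA^\top\vA+\varepsilon\vI)^{-1}\vA^\top\vA$. By the spectral theorem, $\vG^2\preceq\vG$ and $\vG\succeq\vA^\top\vA/(\sigma_1^2+\varepsilon)$. Also, $(\vA^\top\vA+\varepsilon\vI)^{-1}\vA^\top$ has spectral norm at most $1/(2\sqrt\varepsilon)$.

Since $\vx^{(p)}\ge\bm0$, the vector $\vv:=\vx^{(p)}-\vx$ has at most $k$ negative entries. Theorem~\ref{main} gives $\|\vA\vv\|_2\ge\|\vv\|_2/\kappa$, and so
\[
\|(\vI-\lambda\vG)\vv\|_2^2\le\|\vv\|_2^2-\lambda(2-\lambda)\vv^\top\vG\vv\le\alpha^2\|\vv\|_2^2.
\]
The map $\Psi$ is nonexpansive and fixes $\vx$. Hence
\[
\|\vx^{(p+1)}-\vx\|_2\le\alpha\|\vx^{(p)}-\vx\|_2+\frac{\lambda}{2\sqrt\varepsilon}\|\ve\|_2.
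\]
Summing the geometric series completes the proof.
\end{proof}

\begin{rk}
This rate guarantees only a quasi-polynomial number of iterations. The polynomial-time guarantee is Theorem~\ref{time}. We make no claim about NDRT or NDRTP with their hard thresholding steps included.
\end{rk}

The last result records three consequences outside nonnegative recovery.

\begin{cor}\label{geometry}
The matrix $\vA$ has the following properties.
\begin{itemize}
\item[\rm(a)] Every submatrix of at most $m/(1+\eta)$ columns has condition number at most $m\kappa$.
\item[\rm(b)] Let $(1+\eta)(2k+1)\le m$. Delete row $0$ of $\kappa\vA$. The resulting $n$ points of $\{0,\dots,\kappa\}^{m-1}$ are the vertices of a $k$-neighborly polytope.
\item[\rm(c)] Under the same condition, for every set $S$ of at most $k$ indices there is $\vmu$ with $\|\vmu\|_1\le1$ such that $\langle\va_j,\vmu\rangle\ge1/\kappa$ for $j\in S$ and $\langle\va_j,\vmu\rangle\le-1/\kappa$ for $j\notin S$.
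\end{itemize}
\end{cor}

\begin{proof}
A vector with $s\ge1$ nonzero entries has at most $s-1$ sign changes. So the submatrix in (a) has smallest singular value at least $1/\kappa$. Its largest singular value is at most $m$.

For (b), let $1\le|S|\le k$. By Theorem~\ref{recovery}, the barycenter of the points indexed by $S$ has only one representation as a convex combination of the $n$ points. Hence the smallest face containing it contains exactly those points.

For (c), put $\epsilon_j=1$ on $S$ and $\epsilon_j=-1$ elsewhere. By the minimax theorem,
\[
\max_{\|\vmu\|_1\le1}\ \min_j\ \epsilon_j\langle\va_j,\vmu\rangle
=\min\{\nm{\vA\vv}:\ \|\vv\|_1=1,\ \epsilon_jv_j\ge0\text{ for all }j\}.
\]
Each such $\vv$ has at most $2k$ sign changes, so the right side is at least $1/\kappa$.
\end{proof}

\section{Comparison with Existing Results}

The comparison in this section is theoretical. The constants in (\ref{param}) were chosen to keep the proofs short, and they are far too large for floating-point arithmetic. We report no numerical experiments.

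\subsection{Lower bounds}

The number of rows is optimal up to the factor $1+\eta$. Let any matrix have $m\le2k$ and $m<n$. It has a nonzero kernel vector supported on $m+1\le2k+1$ columns. This vector or its negative has at most $k$ negative entries, so (\ref{goal}) fails for every $\kappa$.

Some growth of $\kappa$ is also unavoidable, by a standard packing argument. There are at least $(n/4k)^{k/2}$ sets of size $k$ whose pairwise intersections have fewer than $k/2$ elements \cite{FPRU}. If (\ref{goal}) holds, the images of their indicator vectors lie in $[-k,k]^m$ and are more than $k/\kappa$ apart in the maximum norm. Hence
\[
(2\kappa+1)^m\ge(n/4k)^{k/2}.
\]
For $m=O(k)$ and large $n/k$, this gives $\log\kappa\ge c\log(n/k)$. So when $k\le n^{0.99}$, say, the loss in Theorem~\ref{main} is at most a constant times the fourth power of the best possible loss, for fixed $\eta$.

\subsection{Other measurement matrices}

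Table~\ref{tab} lists the guarantees for fixed $\eta$. For example, let $k=\sqrt n$. Moment measurements are then guaranteed to lose no more than order $\sqrt n\log n$ bits, and the explicit expander matrices use a growing multiple of $k$ rows. The present matrix uses nearly $2k$ rows and loses $O(\log^4n)$ bits. Taking $\eta=1/h$ gives $(2+o(1))k$ rows and a loss of $O(\log^6n)$ bits. For $k$ below a power of $\log n$, the moment curve remains the better choice.

\begin{table}[ht]
\centering
\caption{Number of rows and bounds on the loss of accuracy, in the normalization (\ref{goal}).}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Matrix & Rows & $\log\kappa$ & Explicit\\\hline
Moment curve \cite{DT05,Fu,BBKP} & $2k+1$ & $O(k\log n)$ & yes\\\hline
Bernoulli \cite{KJ} & $O(k\log(n/k))$ & $O(\log n)$ & no\\\hline
Khatri--Rao lift \cite{BBKP} & $O(k^2)$ & $O(\log n)$ & no\\\hline
Expanders \cite{BGIKS} & $k\,2^{(\log\log n)^{O(1)}}$ & $O(\log n)$ & yes\\\hline
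Definition~\ref{matrix} & $\lceil(1+\eta)(2k+1)\rceil$ & $O(\log^3n\,\log2k)$ & yes\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

Nonnegativity reduces the number of measurements to essentially $2k$, and this gain requires neither randomness nor exponential precision. One closed-form sequence of measurements works for all sparsity levels, loses polylogarithmically many bits, and can be decoded in time polynomial in $k$ and $\log n$. Two questions are left open. Our noise amplification is quasi-polynomial, and we do not know whether (\ref{goal}) can hold with $O(k)$ rows and polynomial $\kappa$. Also, Corollary~\ref{geometry}(a) shows that the same measurements stably determine sparse signals of arbitrary sign, but we have no efficient decoder for them.

\end{document}
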